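\documentclass[11pt]{article}

\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{tikz}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\St}{\mathcal S}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dist}{dist}

\title{From Finitely Many Unit Changes to Weighted Geometric Means:\\
A Sharp and Stable Characterization of AMMs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Assmann and Degenbaev showed that a fee-free automated market maker with valid swaps and Pareto-efficient trading orbits trades along a weighted geometric mean, provided it is \emph{exactly} invariant under \emph{every} change of units.

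We determine how much of this invariance is needed, keeping the other two axioms. For $n$ assets linked by a strongly connected graph of swaps, a set of unit changes forces the classification if and only if it generates a dense group. The least number of changes is $n+1$, so three for a two-asset pool. Under token symmetry and for $n\ge3$, one suitable change forces the constant product.

When orbits are invariant only up to a relative error $\eps$, we find the worst-case deviation from a weighted geometric mean, for every set of unit changes, up to a factor depending only on $n$. On trades of bounded relative size, the best choice of $m>n$ changes gives order $\eps^{1-n/m}$. We also treat fees and integer reserves, with Pareto efficiency replaced by the absence of arbitrage through trades and donations.
\end{abstract}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
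\section{Introduction}

An automated market maker (AMM) holds reserves of several tokens and quotes swaps as a function of those reserves. Without fees, Uniswap~\cite{Uni} keeps $xy$ constant, and Balancer~\cite{Bal} keeps a weighted geometric mean $x^wy^{1-w}$ constant. Assmann and Degenbaev~\cite{AD} proved that there are no other possibilities if swaps keep states valid, no state on a trading orbit dominates another, and the swap rule commutes with all rescalings $(x,y)\mapsto(ax,by)$.

The last axiom is a continuum of exact identities. The unit changes met in practice are few, mostly shifts of the decimal point, and \cite{AD} observes that finite precision makes even these inexact. Which unit changes does the classification need, and how accurately must they be respected? We answer both questions.

\paragraph{Two-asset classification.}
Given validity and Pareto efficiency, invariance under the three maps
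\[
(x,y)\mapsto(10x,y),\qquad (x,y)\mapsto(x,10y),\qquad (x,y)\mapsto(2x,3y)
\]
already forces the orbits to be the curves $x^wy^{1-w}=k$. No two unit changes suffice. The two decimal shifts alone keep some weighted geometric mean within a factor $10$ on every orbit, and $10$ is best possible. We assume no continuity or measurability of the swap rule.

\paragraph{Multi-asset extension.}
For $n$ assets we require only that the available swaps form a strongly connected directed graph. Under the same two axioms, a set $U$ of unit changes forces the orbits to be level sets of $\prod_i x_i^{w_i}$ exactly when $U$ generates a dense group of rescalings.

\paragraph{Stability.}
If each change in $U$ and its inverse preserve orbits up to relative error $\eps$, then one weighted geometric mean is nearly constant on all orbits. The error is at most four times an explicit modulus $\omega_U$, and this is optimal for every $U$, up to a factor $O(n^2)$. For $U$ the set of all changes the error is $\eps$. For finite $U$ it is always of larger order, and it depends on Diophantine properties of $U$. For example, if each token may be rescaled by $2$ and by $10$, the critical H\"older exponent is the reciprocal of the irrationality exponent of $\log_{10}2$.

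\paragraph{Proof method.}
As in~\cite{AD}, we take logarithms, so that unit changes become translations. The proof there rests on the fact that the orbit of the origin is a subgroup, which is no longer available. We show that validity and Pareto efficiency alone stack the orbits in a linear order. We then repeat a trade many times, paying a fixed error per repetition, and obtain the weights by separation. The second step does not use reversibility, so it also applies to pools with fees.

\paragraph{Related work.}
The closest work is~\cite{AD}, whose main theorem follows from the case $n=2$, $U=\R^2$ of Theorem~\ref{thm:main}. In consumer theory, Cobb--Douglas preferences have been characterized by invariance under all coordinatewise rescalings~\cite{Tro}; see also~\cite{Voo}. For a continuous preference, passing from a dense group to all rescalings is immediate. In our setting both the ordering and its continuity must be derived from the swaps.

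Schlegel, Kwa\'snicki and Mamageishvili~\cite{SKM} characterize constant-elasticity trading functions by independence and invariance under a common scale factor. Frongillo, Papireddygari and Waggoner~\cite{FPW} obtain concave potentials from axioms on trades, and Feys~\cite{Fey} studies how the weights of a pool can be chosen collectively. Lee~\cite{Lee} shows, under an order-continuity condition, that a market accepting donations is arbitrage-free exactly when it has some increasing invariant. Section~\ref{sec:fees} uses Lee's framework and gives conditions under which a weighted geometric mean certifies the absence of arbitrage.

Our stability theorem belongs to the tradition started by Hyers~\cite{Hye}. Chambers and Echenique~\cite{CE} prove results of this type for preferences, including approximation by a linear utility when independence holds approximately for all pairs of acts. Our special case $U=\R^n$ is close to these results in spirit. The new feature is that the axiom is imposed only on a set of generators, and that the resulting loss is determined. Our repetition argument adapts the idea behind Poincar\'e's rotation number, and the use of a separating hyperplane to produce weights is classical~\cite{BG}.

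\paragraph{Contributions.}
Under the assumptions of Sections~\ref{sec:model} and~\ref{sec:fees}, we:
\begin{enumerate}[nosep]
\item Identify all sets of unit changes that force weighted geometric means, and all that force the constant product under token symmetry.
\item Prove a stability theorem for every set of unit changes, with a lower bound of the same order.
\item Compute the best rate obtainable from $m$ unit changes.
\item Characterize arbitrage-freeness for pools with fees and unbounded integer reserves, and give an approximate version for bounded reserves.
\end{enumerate}

\paragraph{Overview.}
The axioms and main statements are in Section~\ref{sec:model}. Section~\ref{sec:sketch} outlines the argument and gives explicit rates. Fees and integer arithmetic are the subject of Section~\ref{sec:fees}. All proofs are collected in Appendix~\ref{app}; unlike those of~\cite{AD}, they have not been machine-checked.

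%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Model}\label{sec:model}

\subsection{Definitions}

Fix $n\ge2$. We write $\|\cdot\|$ for the maximum norm, $e_i$ for the standard basis vectors, and $\one=(1,\dots,1)$. The relation $y\le z$ is coordinatewise, and $y\ll z$ means $y_i<z_i$ for all $i$.

\begin{definition}[States]
The valid states form the set $\St=\R^n_{>0}$, with distance $d(s,t)=\|\log t-\log s\|$. For $w$ in the simplex $\Delta=\{w\ge0:\sum_iw_i=1\}$, put $\Phi_w(s)=\prod_is_i^{w_i}$.
\end{definition}

\begin{definition}[Swaps and orbits]
Fix a strongly connected directed graph on the $n$ tokens, without loops. An \emph{AMM} specifies, for each edge $(i,j)$, each $s\in\St$ and each input $r\ge0$, a vector $X_{ij}(s,r)$. Its $i$th coordinate is $s_i+r$, and it agrees with $s$ outside $\{i,j\}$. Let $\sim$ be the equivalence relation on $\St$ generated by the swaps between valid states. Its classes are the \emph{trading orbits}.
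\end{definition}

\begin{definition}[Unit changes]
A vector $g\in\R^n$ acts on states by $T_gs=(e^{g_1}s_1,\dots,e^{g_n}s_n)$. For $U\subseteq\R^n$, write $\pm U=U\cup(-U)$ and let $G$ be the additive group generated by $U$. For $\gamma\in G$, let $|\gamma|$ be the least number of terms from $\pm U$ with sum $\gamma$. The \emph{decimal shifts} are the $n$ vectors $(\log10)e_i$.
\end{definition}

\subsection{Assumptions}

The first two assumptions come from~\cite{AD}.

\begin{assumption}[Validity]\label{a:valid}
Every swap from a state in $\St$ ends in $\St$.
\end{assumption}

\begin{assumption}[Pareto efficiency]\label{a:pareto}
If $s\sim t$ and $s\le t$, then $s=t$.
\end{assumption}

The third weakens unit invariance in two ways. It concerns only a given set $U\subseteq\R^n$, and it tolerates an error $\eps\ge0$.

\begin{assumption}[$(U,\eps)$-invariance]\label{a:unit}
If $s\sim t$ and $g\in\pm U$, then the orbit of $T_gs$ contains a state within distance $\eps$ of $T_gt$.
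\end{assumption}

An AMM satisfying all three assumptions is called a \emph{$(U,\eps)$-AMM}. If the swap maps commute with each $T_g$, $g\in U$, in the sense that
\begin{equation}\label{eq:commute}
X_{ij}(T_gs,e^{g_i}r)=T_gX_{ij}(s,r),
\end{equation}
then Assumption~\ref{a:unit} holds with $\eps=0$. The axiom of~\cite{AD} is \eqref{eq:commute} for all $g$. For $n=2$, the first two assumptions imply that any state on an orbit is one swap away from any other. In that case it also suffices that \eqref{eq:commute} hold up to distance $\eps$ for $g\in\pm U$. For general $n$, errors in single swaps are treated in Theorem~\ref{thm:finite}.

\begin{theorem}[Orbit classification]\label{thm:main}
For $U\subseteq\R^n$ the following are equivalent.
\begin{enumerate}[label=(\roman*),nosep]
\item The group $G$ is dense in $\R^n$.
\item For every $(U,0)$-AMM there is $w\in\Delta$, $w\gg0$, such that the trading orbits are exactly the level sets of $\Phi_w$.
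\end{enumerate}
If (i) fails, there is a counterexample to (ii) that satisfies \eqref{eq:commute} for $g\in U$ and has a real-analytic, strictly concave invariant.

The smallest sets satisfying (i) have $n+1$ elements. One of them consists of the decimal shifts and $(\log p_1,\dots,\log p_n)$, where the $p_i$ are distinct primes other than $5$.
\end{theorem}
\noindent\textit{See Appendix~\ref{app:main}.}

\medskip
Call an AMM \emph{token symmetric} if every permutation of the coordinates preserves $\sim$.

\begin{corollary}[Constant product]\label{cor:sym}
Let $H$ be the closure of the group generated by all coordinate permutations of the vectors in $U$. Every token-symmetric $(U,0)$-AMM has the level sets of $\prod_is_i$ as its orbits if and only if $H$ contains $V=\{z:\sum_iz_i=0\}$. For $n\ge3$ this holds for the single unit change
\[
(s_1,s_2,s_3,\dots,s_n)\mapsto(2s_1,3s_2,s_3,\dots,s_n).
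\]
\end{corollary}
\noindent\textit{See Appendix~\ref{app:main}.}

\medskip
For the quantitative statement, we measure how well an arbitrary rescaling can be imitated by the permitted ones when each use costs $\eps$:
\begin{equation}\label{eq:omega}
N(p)=\inf_{\gamma\in G}\bigl(\|p-\gamma\|+\eps|\gamma|\bigr),
\qquad
\omega_U(\eps,R)=\sup_{\|p\|\le R}N(p).
\end{equation}
Write $D_w(s,t)=|\log\Phi_w(t)-\log\Phi_w(s)|$.

\begin{theorem}[Sharp stability]\label{thm:stab}
Let $U\subseteq\R^n$ and $\eps\ge0$.
\begin{enumerate}[label=(\alph*)]
\item For every $(U,\eps)$-AMM there is $w\in\Delta$ such that
\[
D_w(s,t)\le4\,\omega_U\bigl(\eps,d(s,t)\bigr)\qquad\text{for all }s\sim t.
\]
\item For every $R>0$ there is a $(U,\eps)$-AMM such that, for each $w\in\Delta$, some states $s\sim t$ with $d(s,t)\le R$ satisfy
\[
D_w(s,t)\ge\frac{\omega_U(\eps,R)}{72n^2}.
\]
\end{enumerate}
\end{theorem}
\noindent\textit{See Appendix~\ref{app:stab}.}

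\begin{remark}
In part (a), one weight vector serves all orbits and all trade sizes, and the constant depends neither on $n$ nor on the swap graph. Here the weights are allowed to vanish.
\end{remark}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Derivation of Weighted Geometric Means}\label{sec:sketch}

This section describes the argument informally. We use log reserves $z=\log s$, in which $T_g$ is translation by $g$ and $\log\Phi_w$ is the linear function $w\cdot z$.

\subsection{From orbits to weights}

\noindent\textbf{Step (a): Order the orbits.}
By routing through intermediate tokens, a trader can raise any reserve at the expense of any other. Together with Pareto efficiency, this shows that each orbit is a hypersurface cutting log space in two. The orbits are therefore linearly ordered. Write $z\precsim z'$ if the orbit of $z'$ is at least as high as that of $z$.

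\medskip\noindent\textbf{Step (b): Round a trade up.}
Suppose $z\sim z+h$. Choose $\gamma\in G$ slightly above $h$, with $|\gamma|$ not too large. Then $z\precsim z+\gamma$.

\medskip\noindent\textbf{Step (c): Repeat it.}
Translate a whole chain of trades starting at $z$ by $\gamma$, and put the step from $z$ to $z+\gamma$ in front of it. This costs $\eps|\gamma|$, however long the chain is. So the displacement $\gamma+\eps|\gamma|\one$ can be realized any number of times. Trades from different base points can be combined at a cost independent of the number of repetitions.

\medskip\noindent\textbf{Step (d): Separate.}
No mixture of these displacements can lower all reserves. Hence one $w\in\Delta$ satisfies $w\cdot\gamma\ge-\eps|\gamma|$ for all of them. Optimizing over $\gamma$ produces the modulus \eqref{eq:omega}, which vanishes when $\eps=0$ and $G$ is dense.

\subsection{Role of the Axioms}

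Validity and Pareto efficiency supply all the regularity, and unit invariance serves only to straighten the orbits. It does so only at the scales that $G$ resolves. If $G$ is not dense, some wave $\cos(2\pi\xi\cdot z)$ is unchanged by $G$, and a small multiple of it can be added to a linear invariant (Figure~\ref{fig}). For $\eps>0$, the function $N$ itself plays the role of the wave, which is why the two bounds in Theorem~\ref{thm:stab} have the same order.

\begin{figure}[ht]
\centering
\begin{tikzpicture}[scale=0.95]
\draw[->,gray] (-2.5,0)--(2.6,0) node[right,black]{$z_1$};
\draw[->,gray] (0,-2.5)--(0,2.6) node[above,black]{$z_2$};
\foreach \i in {-2,...,2}{\foreach \j in {-2,...,2}{\fill (\i,\j) circle (1.1pt);}}
\draw[dashed] (-2.3,2.3)--(2.3,-2.3);
\draw[blue,thick,domain=-2.3:2.3,samples=180] plot (\x,{-(\x)+0.13*(1-cos(360*(\x)))});
\end{tikzpicture}
\caption{A curved orbit in log space. Its vertical translates form a family preserved by the lattice of decimal shifts.}\label{fig}
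\end{figure}

\subsection{Derivation of Constant Product}

Two points that differ by a multiple of $e_i-e_j$ are exchanged by a transposition of tokens followed by a translation in $V$. If both maps preserve the order of the orbits, neither point can lie on a higher orbit than the other. This is the symmetry argument familiar from Nash's bargaining solution~\cite{Nash}. It needs only the translations in $V$, which explains why one unit change can be enough.

\subsection{Explicit Rates}

In two basic cases we obtain the exact constant.

\begin{corollary}[Uniform bounds]\label{cor:const}
Every $(U,\eps)$-AMM has a weight vector $w\in\Delta$ such that, for all $s\sim t$,
\begin{enumerate}[label=(\alph*),nosep]
\item $D_w(s,t)\le\eps$, if $U=\R^n$;
\item $D_w(s,t)\le\log10$, if $U$ is the set of decimal shifts and $\eps=0$.
\end{enumerate}
Neither bound can be lowered, for any $n\ge2$.
\end{corollary}

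For finite $U$ we estimate $\omega_U(\eps,1)$. Any fixed $R\ge1$ changes it by a factor of at most $\lceil R\rceil$. Recall that the \emph{irrationality exponent} $\mu(\theta)\in[2,\infty]$ of an irrational $\theta$ is the supremum of those $\nu$ for which $\dist(q\theta,\Z)\le q^{1-\nu}$ has infinitely many solutions in positive integers $q$.

\begin{theorem}[Finitely many unit changes]\label{thm:rates}\leavevmode
\begin{enumerate}[label=(\alph*)]
\item If $U$ has $m>n$ elements, there is $c_U>0$ with $\omega_U(\eps,1)\ge c_U\,\eps^{1-n/m}$ for $0<\eps\le1$. For each $m>n$, some $U$ with $m$ elements has $\omega_U(\eps,1)=O(\eps^{1-n/m})$.
\item Let $a,b>1$ with $\theta=\log b/\log a$ irrational, and let $U$ consist of the vectors $(\log a)e_i$ and $(\log b)e_i$, $1\le i\le n$. Then
\[
\liminf_{\eps\to0}\frac{\log\omega_U(\eps,1)}{\log\eps}=\frac1{\mu(\theta)}.
\]
For $(a,b)=(10,2)$ this number lies in $(0,\tfrac12]$.
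\end{enumerate}
\end{theorem}
\noindent\textit{See Appendix~\ref{app:rates} for both results.}

\medskip
Thus three unit changes classify two-asset pools exactly, but no three guarantee an error of smaller order than $\eps^{1/3}$.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Extension to Fees and Integer Arithmetic}\label{sec:fees}

With fees, a round trip leaves the pool richer, so Pareto efficiency fails. Following Lee~\cite{Lee}, we keep track of the direction of trades.

\begin{definition}[Markets]
A \emph{market} is a nonempty set $S\subseteq\St$ with a relation $s\to t$, whose pairs are the accepted \emph{trades}. A \emph{donation} is a move from $s\in S$ to some $t\in S$ with $t\ge s$. Write $s\rightsquigarrow t$ if a finite chain of trades and donations leads from $s$ to $t$. The market is
\begin{itemize}[nosep]
\item \emph{arbitrage-free} if $s\rightsquigarrow t$ and $t\le s$ imply $t=s$;
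\item \emph{$U$-refinable} if, for $g\in U$, we have $T_gS\subseteq S$, and $s\to t$ implies $T_gs\rightsquigarrow T_gt$;
\item \emph{connected} if the pairs $(i,j)$ for which some trade raises reserve $i$, lowers reserve $j$ and fixes the rest form a strongly connected graph.
\end{itemize}
\end{definition}

\noindent\textbf{Fees.}\quad
Refinability does not involve $-U$, so it makes sense for $S=\Z_{>0}^n$ and integer scale factors. It says that a trade remains possible when amounts are recorded in finer units. For example, the Uniswap~v2 rule accepts $(x,y)\to(x',y')$ when
\begin{equation}\label{eq:uni}
\bigl(x'-0.003(x'-x)^+\bigr)\bigl(y'-0.003(y'-y)^+\bigr)\ge xy .
\end{equation}
This condition is homogeneous in each token. On unbounded integers it is therefore exactly refinable, fee and rounding included.

\begin{theorem}[Classification with fees]\label{thm:fees}
Consider a $U$-refinable market.
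\begin{enumerate}[label=(\alph*)]
\item Suppose that $G$ is dense and the market is connected. Then the market is arbitrage-free if and only if there is $w\in\Delta$, $w\gg0$, with $\Phi_w(t)\ge\Phi_w(s)$ for every trade $s\to t$.
\item Suppose that $U$ is the set of decimal shifts and the market is arbitrage-free. Then there is $w\in\Delta$ with $\Phi_w(t)\ge\Phi_w(s)/10$ whenever $s\rightsquigarrow t$.
\end{enumerate}
\end{theorem}

For an arbitrage-free market as in (a), an input of $r$ units of token $i$ buys at most
\[
s_j\Bigl(1-\bigl(s_i/(s_i+r)\bigr)^{w_i/w_j}\Bigr)
\]
units of token $j$. Such a market is thus a Balancer pool with a nonnegative fee, which may depend on the state and on the trade.

\medskip\noindent\textbf{Bounded reserves.}\quad
A machine with a fixed word size cannot refine its units indefinitely. The next result applies to finite state sets as well, and assumes approximate invariance only for single trades in a bounded range.

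\begin{theorem}[Bounded range]\label{thm:finite}
Let $\|g\|\le L$ for all $g\in U$, and let $R>0$ and $\eps\ge0$. Let $B\subseteq B^*$ be concentric closed balls in $(\St,d)$ with radii $R$ and $(4n+4)R+2nL$. Consider an arbitrage-free market with the following property: if $s\to t$, $g\in\pm U$ and $s,t,T_gs,T_gt\in B^*$, then some trade $s'\to t'$ has $d(s',T_gs)\le\eps$ and $d(t',T_gt)\le\eps$.
Then there is $w\in\Delta$ such that every trade $s\to t$ with $s,t\in B$ satisfies
\[
\log\Phi_w(t)-\log\Phi_w(s)\ge-(8n+2)\,\omega_U(\eps,R).
\]
\end{theorem}
\noindent\textit{See Appendix~\ref{app:fees} for both theorems.}

\medskip
The bound is optimal up to a factor depending on $n$: take the AMM of Theorem~\ref{thm:stab}(b), accept $s\to t$ whenever $s\sim t$, and center $B$ at $\one$.

\section{Conclusion}

Given validity and Pareto efficiency, exact invariance under a set of unit changes forces weighted geometric means precisely when the set generates a dense group. Under approximate invariance, the worst-case deviation is governed by how quickly the set fills out that group. With fees, the same density condition makes a weighted geometric mean nondecreasing in every connected, refinable, arbitrage-free market.

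%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\appendix
\section{Full Mathematical Proofs}\label{app}

We work in log coordinates throughout and keep the symbols $\sim$, $\to$ and $\rightsquigarrow$. We use the following classical facts.
\begin{enumerate}[label=(F\arabic*)]
\item\label{f:sep} \emph{Separation.} If no convex combination of points of $A\subseteq\R^n$ is $\ll0$, then some $w\in\Delta$ has $w\cdot a\ge0$ for all $a\in A$.
\item\label{f:kron} \emph{Kronecker's theorem}~\cite[Ch.~VII, \S1]{Bou}. If $v$ is outside the closure of a subgroup $H\subseteq\R^n$, then some $\xi\in\R^n$ has $\xi\cdot H\subseteq\Z$ and $\xi\cdot v\notin\Z$.
\item\label{f:bad} \emph{Badly approximable systems and transference}~\cite[Chs.~I and~V]{Cas}. For all $n,l\ge1$ there are a real $n\times l$ matrix $A$ and a constant $C$ such that, for each $K\ge1$, every point of $\R^n$ is within $CK^{-l/n}$ of $\{Ak:k\in\Z^l,\ \|k\|\le K\}+\Z^n$.
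\item\label{f:baker} \emph{Linear forms in logarithms}~\cite[Thm.~3.1]{Bak}. There is $C$ such that $|q\log2-r\log10|\ge\max(2,|q|,|r|)^{-C}$ for all integer pairs $(q,r)\ne(0,0)$.
\item\label{f:stein} \emph{Steinitz lemma}~\cite{GS}. Finitely many vectors in $\R^n$ of norm at most $M$ and with sum zero can be ordered so that all partial sums have norm at most $nM$.
\end{enumerate}

\subsection{Basic properties of orbits}

Call $F:\R^n\to\R$ \emph{strictly increasing} if $y\le z$ and $y\ne z$ imply $F(y)<F(z)$.

\begin{lemma}[Orbits are linearly ordered]\label{l:order}
Under Assumptions~\ref{a:valid} and~\ref{a:pareto}, every line parallel to $\one$ meets every orbit exactly once. The function $F$ defined by $z\sim F(z)\one$ is continuous and strictly increasing, and its level sets are the orbits.
\end{lemma}
\begin{proof}
\emph{Exchanges.} We claim that for all $z$, all $i\ne j$ and all $\tau>0$ there is $\sigma>0$ with $z\sim z+\tau e_i-\sigma e_j$. If $(i,j)$ is an edge, validity gives a real $\sigma$, and Pareto efficiency makes it positive. In general, swap along a simple directed path from $i$ to $j$, choosing each input after the first so as to restore the reserve that has just been lowered. We call this \emph{raising $i$ against $j$}.

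\emph{Comparability.} Fix an orbit $O$ and a point $z$, and take any $y\in O$. If $y_i<z_i$ and $y_j>z_j$ for some $i,j$, raise $i$ against $j$ by $z_i-y_i$. This reduces the number of coordinates in which $y$ differs from $z$. After finitely many steps we have $y\in O$ with $y\le z$ or $y\ge z$.

\emph{Strict comparability.} Suppose $z\notin O$. If $y\le z$, pick $i$ with $y_i<z_i$ and raise $i$ by $(z_i-y_i)/n$ against each other token in turn. The result is a point of $O$ that is $\ll z$.

If $y\ge z$, pick $i$ with $y_i>z_i$, and let $j\ne i$. Raise $j$ against $i$ to get $y''\in O$ with $y''_i<y_i$. Then raise $i$ against $j$ to get $y'\in O$ with $\max(y''_i,z_i)<y'_i<y_i$. The points $y'$ and $y$ agree outside $\{i,j\}$, so Pareto efficiency gives $y'_j>y_j$. Doing this for each $j\ne i$ in turn yields a point of $O$ that is $\gg z$.

\emph{Ordering.} Let $O^+$ and $O^-$ be the sets of points that are $\gg$, respectively $\ll$, some point of $O$. They are open. The sets $O^-,O,O^+$ cover $\R^n$ by the above, and are disjoint by Pareto efficiency. A line parallel to $\one$ is connected and meets both $O^-$ and $O^+$, so it meets $O$. It does so only once, by Pareto efficiency. Thus $F$ is well defined and its level sets are the orbits.

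Each orbit is now of the form $\{p+f(p)\one:p\in V\}$, where $V=\one^\perp$. Pareto efficiency gives $|f(p)-f(q)|\le\|p-q\|$, so orbits are connected. Any orbit other than $O$ therefore lies entirely in $O^+$ or in $O^-$, and its point on $\R\one$ decides which. If $F=\lambda$ on $O$, it follows that $\{F>\lambda\}=O^+$ and $\{F<\lambda\}=O^-$. Hence $F$ is continuous. Finally, if $y\in O$, $y\le z$ and $y\ne z$, then $z\notin O$ and we saw that $z\in O^+$. So $F$ is strictly increasing.
\end{proof}

All our examples come from the following converse.

\begin{lemma}[AMMs from functions]\label{l:build}
Let $F$ be continuous, and suppose there is $c>0$ with $F(z+\tau e_i)-F(z)\ge c\tau$ for all $z$, $i$ and $\tau\ge0$. Then keeping $F$ constant defines an AMM that satisfies Assumptions~\ref{a:valid} and~\ref{a:pareto} and whose orbits are the level sets of $F$.
\end{lemma}
\begin{proof}
In each coordinate $F$ is an increasing bijection of $\R$, so every swap has a unique valid outcome. Pareto efficiency holds because $F$ is strictly increasing and constant on orbits. If $F(z)=F(z')$, Lemma~\ref{l:order} gives $\lambda$ with $z\sim z'+\lambda\one$. Then $F(z'+\lambda\one)=F(z')$, so $\lambda=0$.
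\end{proof}

\subsection{Consequences of unit invariance}

\begin{lemma}[The modulus]\label{l:N}
The function $N$ is even, subadditive and $1$-Lipschitz, with $0\le N(p)\le\|p\|$. For $g\in\pm U$ we have $|N(p+g)-N(p)|\le\eps$. For positive integers $k$ we have $\omega_U(\eps,kR)\le k\,\omega_U(\eps,R)$.
\end{lemma}
\begin{proof}
Both $\|\cdot\|$ and $|\cdot|$ are even and subadditive, hence so is $N$. Taking $\gamma=0$ gives $N(p)\le\|p\|$, and taking $\gamma=g$ gives $N(g)\le\eps$. The rest follows from $|N(p+q)-N(p)|\le N(q)$ and $N(p)\le kN(p/k)$.
\end{proof}

The next lemma does not require the relation to be total.

\begin{lemma}[Existence of weights]\label{l:weights}
Suppose that $G$ contains a vector $\gg0$. Let $Z\subseteq\R^n$ be nonempty, with $Z+G=Z$ and $Z+\eps\one\subseteq Z$. Let $\precsim$ be a transitive relation on $Z$ such that
\begin{enumerate}[label=(\roman*),nosep]
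\item $z\le z'$ implies $z\precsim z'$;
\item $z\precsim z'$ never holds with $z'\ll z$;
\item $z\precsim z'$ implies $z+g\precsim z'+g+\eps\one$ for all $g\in\pm U$.
\end{enumerate}
Then there is $w\in\Delta$ such that
\begin{equation}\label{eq:key}
w\cdot\gamma\ge-\eps|\gamma|\qquad\text{whenever }z\precsim z',\ \gamma\in G\text{ and }\gamma\ge z'-z.
\end{equation}
\end{lemma}
\begin{proof}
For $\gamma\in G$ put $\gamma^*=\gamma+\eps|\gamma|\one$. By iterating (iii), $z\precsim z'$ implies $z+\gamma\precsim z'+\gamma^*$. For $z\in Z$ let $A_z=\{z'-z:z\precsim z'\}$, which contains $0$ by (i). These sets have two properties.

\emph{Repetition.} If $\gamma\in A_z\cap G$ and $q\in A_z$, then $z\precsim z+\gamma\precsim z+q+\gamma^*$. Hence $A_z+\gamma^*\subseteq A_z$.

\emph{Change of base point.} Given $y,z\in Z$, choose $\beta\in G$ with $y\le z+\beta$. For $q\in A_z$ we get $y\precsim z+\beta\precsim z+q+\beta^*$. Hence $A_z+(z-y+\beta^*)\subseteq A_y$.

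Now take $\gamma_j\in A_{z_j}\cap G$ for $j=1,\dots,m$. Start from $0\in A_{z_1}$, add $\gamma_1^*$ repeatedly, move to the base point $z_2$, and so on. We obtain a fixed vector $b$ such that
\[
b+\sum_jk_j\gamma_j^*\in A_{z_m}\qquad\text{for all integers }k_1,\dots,k_m\ge0.
\]
If a convex combination $\sum_j\lambda_j\gamma_j^*$ were $\ll0$, then $k_j=\lfloor k\lambda_j\rfloor$ with $k$ large would contradict~(ii). By~\ref{f:sep}, some $w\in\Delta$ satisfies $w\cdot\gamma^*\ge0$ for all $z\in Z$ and all $\gamma\in A_z\cap G$. The vector $\gamma$ in \eqref{eq:key} lies in $A_z$, since $z\precsim z'\le z+\gamma$. As $w\cdot\one=1$, this proves \eqref{eq:key}.
\end{proof}

\begin{lemma}[The order of an AMM]\label{l:apply}
For a $(U,\eps)$-AMM with $F$ as in Lemma~\ref{l:order}, define $z\precsim z'$ by $F(z)\le F(z')$. This relation on $Z=\R^n$ satisfies (i)--(iii) of Lemma~\ref{l:weights}.
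\end{lemma}
\begin{proof}
Conditions (i) and (ii) hold because $F$ is strictly increasing. If $z\precsim z'$, then $z\sim z'-\lambda\one$ for some $\lambda\ge0$. Assumption~\ref{a:unit} gives $y\sim z+g$ with $y\le z'-\lambda\one+g+\eps\one$. So $F(z+g)=F(y)\le F(z'+g+\eps\one)$.
\end{proof}

\subsection{Proof of the stability theorem}\label{app:stab}

\begin{proof}[Proof of Theorem~\ref{thm:stab}(a)]
If $G$ has no vector $\gg0$, then $N(R\one)=R$, so $\omega_U(\eps,R)=R$ for all $R\ge0$. Any $w\in\Delta$ then works, because $|w\cdot h|\le\|h\|$.

Otherwise take $w$ from Lemmas~\ref{l:weights} and~\ref{l:apply}. Let $z\sim z+h$, put $R=\|h\|$, and let $\delta>\omega_U(\eps,R)$. We show that $w\cdot h\ge-4\delta$. This is clear if $2\delta>R$. If $2\delta\le R$, the point $p=h+2\delta\one$ has norm at most $2R$, so $N(p)<2\delta$ by Lemma~\ref{l:N}. Choose $\gamma\in G$ with $\|p-\gamma\|+\eps|\gamma|<2\delta$. Then $\gamma\ge h$, and \eqref{eq:key} gives
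\[
w\cdot h\ge w\cdot\gamma-\|p-\gamma\|-2\delta\ge-\eps|\gamma|-\|p-\gamma\|-2\delta>-4\delta.
\]
Exchanging the two states gives $w\cdot h\le4\delta$. Let $\delta$ decrease to $\omega_U(\eps,R)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:stab}(b)]
Write $\omega=\omega_U(\eps,R)$ and choose $p$ with $\|p\|\le R$ and $N(p)=\omega$. By subadditivity, $N(p_ie_i)\ge\omega/n$ for some $i$. Fix $j\ne i$ and put $\tau=p_i/4$. Since
\[
p_ie_i=8\tau(e_i-e_j)-4\tau(e_i-2e_j),
\]
there is $\kappa\in\{1,2\}$ for which $q=\tau(e_i-\kappa e_j)$ has $N(q)\ge\omega/(12n)$. Also $\|q\|\le R/2$. Let $a_i=\kappa$ and $a_k=1$ for $k\ne i$, so that $a\cdot q=0$, and define
\[
F(z)=a\cdot z+\tfrac13N(z).
\]
Lemma~\ref{l:build} applies with $c=2/3$. If $F(z)=F(z')$ and $g\in\pm U$, then $|F(z+g)-F(z'+g)|\le2\eps/3$. Moving one coordinate of $z'+g$ by at most $\eps$ removes this difference. So we have a $(U,\eps)$-AMM.

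We have $F(0)=0$ and $F(\pm q)=N(q)/3$. In the direction $\one$, the difference quotients of $F$ lie in $[n-\frac13,n+\frac43]\subseteq[1,2n]$. Hence the orbit of $0$ contains points $z_\pm=\pm q-\lambda_\pm\one$ with
\[
\frac{N(q)}{6n}\le\lambda_\pm\le\frac{N(q)}3\le\frac R2 .
\]
Both have norm at most $R$. For every $w\in\Delta$ we have $w\cdot z_++w\cdot z_-=-(\lambda_++\lambda_-)$. So one of $|w\cdot z_\pm|$ is at least $N(q)/(6n)\ge\omega/(72n^2)$.
\end{proof}

\subsection{Proof of the main theorem and symmetry corollary}\label{app:main}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
If $G$ is dense, then $\omega_U(0,R)=0$ for all $R$. By Theorem~\ref{thm:stab}(a), some $w\in\Delta$ makes $w\cdot z$ constant on orbits. With $F$ as in Lemma~\ref{l:order}, the relation $z\sim F(z)\one$ gives $F(z)=w\cdot z$. The orbits are the level sets of $F$, and $w\gg0$ because $F$ is strictly increasing. This proves (ii).

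If $G$ is not dense, \ref{f:kron} gives $\xi\ne0$ with $\xi\cdot G\subseteq\Z$. Choose $a\gg0$ not parallel to $\xi$, and put
\[
F(z)=a\cdot z+\eta\cos(2\pi\xi\cdot z).
\]
For small $\eta>0$, Lemma~\ref{l:build} applies. Since $F(z+g)=F(z)+a\cdot g$ for $g\in G$, the swaps satisfy~\eqref{eq:commute}. Choose $q$ with $a\cdot q=0$ and $\xi\cdot q=1$. Then $F(0)=F(q)=\eta$ and $F(q/2)=-\eta$, so the orbit of $0$ is not a hyperplane and (ii) fails. The Hessian of $s\mapsto F(\log s)$ is
\[
\operatorname{diag}(s)^{-1}\bigl(\nabla^2F-\operatorname{diag}(\nabla F)\bigr)\operatorname{diag}(s)^{-1}.
\]
The middle factor is $-\operatorname{diag}(a)+O(\eta)$, uniformly in $z$. So this invariant is strictly concave for small~$\eta$.

A set of at most $n$ vectors either lies in a proper subspace or generates a lattice, so it violates~(i). For the set of $n+1$ vectors in the statement, suppose $\xi\cdot G\subseteq\Z$. Then $k_i=\xi_i\log10$ and $k_0=\sum_i\xi_i\log p_i$ are integers with $\prod_ip_i^{k_i}=10^{k_0}$. The power of $5$ shows that $k_0=0$, and then all $k_i$ vanish. So $\xi=0$, and $G$ is dense by~\ref{f:kron}.
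\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:sym}]
Suppose $V\subseteq H$, and consider a token-symmetric $(U,0)$-AMM with $F$ as in Lemma~\ref{l:order}. Translation by any permuted vector of $\pm U$ preserves $\sim$. By continuity of $F$, so does translation by any element of $H$.

Let $z'=z+\tau(e_i-e_j)$, and let $P$ transpose coordinates $i$ and $j$. The map $y\mapsto Py+(z'-Pz)$ exchanges $z$ and $z'$. It preserves $\sim$, since $z'-Pz\in V$, and it commutes with translation by multiples of $\one$. Because $F(y)\le F(y')$ means that $y\sim y'-\lambda\one$ for some $\lambda\ge0$, the map preserves this inequality too. So each of $F(z)\le F(z')$ and $F(z')\le F(z)$ implies the other, and $F(z)=F(z')$. The vectors $e_i-e_j$ span $V$ and $F(\lambda\one)=\lambda$, whence $F(z)=\frac1n\sum_iz_i$.

Conversely, let $v\in V\setminus H$ and take $\xi$ from~\ref{f:kron}. Summing over all permutation matrices $P$, put
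\[
F(z)=\sum_iz_i+\eta\sum_P\cos(2\pi\xi\cdot Pz).
\]
For small $\eta>0$, Lemma~\ref{l:build} gives a token-symmetric $(U,0)$-AMM. Since $F(v)<F(0)$, two states with the same product lie on different orbits.

Finally, let $n\ge3$ and $U=\{(\log2,\log3,0,\dots,0)\}$. Take two permutations of this vector that differ by exchanging a nonzero entry with a zero entry, and subtract them. This shows that $H$ contains $(\log2)(e_i-e_j)$ and $(\log3)(e_i-e_j)$ for all $i\ne j$. As $\log3/\log2$ is irrational, $H\supseteq V$.
\end{proof}

\subsection{Proofs of the explicit rates}\label{app:rates}

\begin{proof}[Proof of Corollary~\ref{cor:const}]
Take $w$ from Lemmas~\ref{l:weights} and~\ref{l:apply}, and let $z\sim z+h$. In case (a), apply \eqref{eq:key} with $\gamma=h$, for which $|\gamma|\le1$. In case (b), apply it with $\gamma\in G$ satisfying $h\le\gamma\le h+(\log10)\one$. This gives $w\cdot h\ge-\eps$ and $w\cdot h\ge-\log10$, respectively. Exchanging the states gives the upper bounds.

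For sharpness, let $0<\eta<1$, $a=(\eta,\dots,\eta,1)$ and $F(z)=a\cdot z+\varphi(z)$, with $\varphi$ as follows. In both cases Lemma~\ref{l:build} applies with $c=\eta$.

In case (a), let $\varphi(z)=\min(\max(z_1,0),\eps)$. For fixed $g$, the increments $\varphi(z+g)-\varphi(z)$ lie all in $[0,\eps]$ or all in $[-\eps,0]$. So $F(z)=F(z')$ implies $|F(z+g)-F(z'+g)|\le\eps$. Adjusting the last coordinate verifies Assumption~\ref{a:unit}. The oscillation of $\varphi$ is $\eps$.

In case (b), let $\varphi$ be a continuous function of $z_n$ with period $\log10$, which has slope $-(1-\eta)$ on a fraction $1-\eta$ of each period and rises linearly on the rest. Assumption~\ref{a:unit} holds with $\eps=0$, and the oscillation of $\varphi$ is $(1-\eta)^2\log10$.

In both cases $a\cdot z$ is bounded on an orbit, while $(z_1,\dots,z_{n-1})$ ranges over $\R^{n-1}$. So the only $w\in\Delta$ for which $w\cdot z$ is bounded on an orbit is $w=a/(1+(n-1)\eta)$. Each single coordinate takes all real values on an orbit, so $\varphi$ takes all its values there. The oscillation of $w\cdot z$ on the orbit is thus that of $\varphi$ divided by $1+(n-1)\eta$. Let $\eta\to0$.
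\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rates}(a)]
Constants may depend on $U$. If $U$ does not span $\R^n$, then $\omega_U(\eps,1)$ is bounded below by a positive constant. Otherwise, let $\omega_U(\eps,1)<\delta\le2$. The unit ball is covered by the balls of radius $\delta$ around those $\gamma\in G$ with $|\gamma|\le\delta/\eps$ and $\|\gamma\|\le3$.

Each such $\gamma$ is an integer combination of the elements of $U$, with coefficients at most $\delta/\eps$ in absolute value. Fix a basis of $\R^n$ inside $U$. Once the other $m-n$ coefficients are chosen, the condition $\|\gamma\|\le3$ leaves a bounded number of choices for the basis coefficients. Comparing volumes gives
\[
1\le C\delta^n(1+\delta/\eps)^{m-n}.
\]
If $\delta\le\eps$, this bounds $\delta$ below by a positive constant. If $\delta>\eps$, it gives $\delta^m\ge c\,\eps^{m-n}$. In either case $\delta\ge c_U\eps^{1-n/m}$, which proves the lower bound.

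For the upper bound, take $A$ from~\ref{f:bad} with $l=m-n$, and let $U$ consist of $e_1,\dots,e_n$ and the columns of $A$. Every $p$ with $\|p\|\le1$ is within $CK^{-l/n}$ of some $\gamma=Ak+k'$ with $\|k\|\le K$ and $k'\in\Z^n$. Necessarily $\|k'\|=O(K)$, so $|\gamma|=O(K)$. Thus $\omega_U(\eps,1)=O(K^{-l/n}+\eps K)$. Take $K=\eps^{-n/m}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rates}(b)]
Write $\mu=\mu(\theta)$ and $\alpha=\log a$, so that $G=\alpha(\Z+\theta\Z)^n$.

Suppose $\mu<\nu<\infty$. Then $\dist(q\theta,\Z)\ge cq^{1-\nu}$ for all $q\ge1$, with some $c>0$. For an integer $K\ge1$, Dirichlet's theorem gives coprime $r,q$ with $1\le q\le K$ and $|q\theta-r|\le1/K$. Hence $q\ge(cK)^{1/(\nu-1)}$. For $0\le k<q$ we have $|k\theta-kr/q|\le1/q$, so these points $k\theta$ are $(2/q)$-dense modulo $1$. Approximating each coordinate separately, we get
\[
\omega_U(\eps,1)=O(1/q+\eps q)=O\bigl(K^{-1/(\nu-1)}+\eps K\bigr).
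\]
With $K=\lceil\eps^{-(\nu-1)/\nu}\rceil$ this is $O(\eps^{1/\nu})$. So the lower limit is at least $1/\mu$. For $\mu=\infty$ the same conclusion follows from $\omega_U(\eps,1)\le1$.

Now let $1<\nu<\mu$, and take an arbitrarily large $q$ with $\dist(q\theta,\Z)\le q^{1-\nu}$. Put $\eps=q^{-\nu}$ and $f(z)=q^{-1}\dist(qz_1/\alpha,\Z)$. The function $f$ is subadditive, satisfies $f(z)\le\|z\|/\alpha$, and is at most $\eps$ on $\pm U$. Therefore $f\le\max(1,1/\alpha)N$. At $z=\alpha e_1/(2q)$ it equals $1/(2q)$. So $\omega_U(\eps,1)\ge c'\eps^{1/\nu}$ along a sequence $\eps\to0$, and the lower limit is at most $1/\mu$.

Finally, $\mu(\log_{10}2)$ is finite by~\ref{f:baker}.
\end{proof}

\subsection{Proofs for fees and integer arithmetic}\label{app:fees}

\begin{proof}[Proof of Theorem~\ref{thm:fees}]
If $w\gg0$ and no trade decreases $\Phi_w$, then no chain of trades and donations decreases it, so the market is arbitrage-free.

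For the remaining claims, assume that the market is arbitrage-free, and identify $S$ with its image in log space. Let $\Sigma$ be the set of finite sums of elements of $U$, including $0$. Then $G=\Sigma-\Sigma$. Translation by an element of $\Sigma$ maps $S$ into $S$ and preserves $\rightsquigarrow$. On $Z=S+G$, declare $z\precsim z'$ if some $\sigma\in\Sigma$ satisfies
\[
z+\sigma\in S,\qquad z'+\sigma\in S,\qquad z+\sigma\rightsquigarrow z'+\sigma .
\]
If $\sigma$ is such a witness, so is every element of $\sigma+\Sigma$. Adding witnesses shows that $\precsim$ is transitive.

We check the hypotheses of Lemma~\ref{l:weights} with $\eps=0$. Any two points of $Z$ are moved into $S$ by a common $\sigma\in\Sigma$, so donations give (i). Absence of arbitrage gives (ii). If $\sigma$ witnesses $z\precsim z'$ and $g\in U$, then $\sigma$ witnesses $z+g\precsim z'+g$, and $\sigma+g$ witnesses $z-g\precsim z'-g$. This is (iii). In both parts of the theorem, $G$ contains a vector $\gg0$.

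We obtain $w\in\Delta$ with $w\cdot\gamma\ge0$ whenever $z\rightsquigarrow z+h$, $\gamma\in G$ and $\gamma\ge h$. Rounding $h$ up to the decimal lattice proves (b). If $G$ is dense, we may let $\gamma\to h$ and conclude that $w\cdot h\ge0$. A trade that raises $i$, lowers $j$ and fixes the rest then shows that $w_j>0$ implies $w_i>0$. Some weight is positive, so connectedness gives $w\gg0$. This proves (a).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:finite}]
Let $z_0$ be the center of $B$ in log space, and fix $\delta>(4n+1)\omega_U(\eps,R)$. Since $\Delta$ is compact, it suffices to find, for each such $\delta$, a vector $w\in\Delta$ with $w\cdot h\ge-2\delta$ for all trades $z\to z+h$ with both ends in $B$. These have $\|h\|\le2R$, so we may assume $\delta<R$.

\emph{Moving a trade.} Let $z\to z+h$ have both ends in $B$, and let $\|p-z_0\|\le4nR$. We claim that some trade has its ends within $\delta$ of $p$ and $p+h$. By Lemma~\ref{l:N} we have $N(p-z)<\delta$, so we can choose $\gamma\in G$ with $\|p-z-\gamma\|+\eps|\gamma|<\delta$. If $\gamma=0$, the given trade works. Otherwise write $\gamma=g_1+\dots+g_k$ with $g_l\in\pm U$ and $k=|\gamma|$. Applying~\ref{f:stein} to the vectors $g_l-\gamma/k$, order the terms so that each partial sum $\gamma_l$ is within $2nL$ of the segment $[0,\gamma]$.

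Apply the hypothesis to $g_1,\dots,g_k$ in turn. After $l$ steps we have a trade with ends within $l\eps<\delta$ of $z+\gamma_l$ and $z+\gamma_l+h$. The segment $[z,z+\gamma]$ stays within $4nR+\delta$ of $z_0$. So all four points involved in each step are within
\[
(4nR+\delta)+2nL+2R+\delta\le(4n+4)R+2nL
\]
of $z_0$, and the hypothesis does apply. The trade obtained after $k$ steps proves the claim.

\emph{Closing a cycle.} Suppose that no suitable $w$ exists. By~\ref{f:sep}, applied to the vectors $h+2\delta\one$, some convex combination $\bar h$ of displacements of trades in $B$ satisfies $\bar h\ll-2\delta\one$. The inequality is strict, so we may take rational coefficients. Allowing repetitions, write $\bar h=(h_1+\dots+h_K)/K$. By~\ref{f:stein}, order the terms so that the points
\[
p_k=z_0+\sum_{l\le k}(h_l-\bar h),\qquad 0\le k\le K,
\]
lie within $4nR$ of $z_0$. Note that $p_K=p_0$. By the claim, there are trades $y_k\to y_k'$ with ends within $\delta$ of $p_{k-1}$ and of $p_{k-1}+h_k=p_k+\bar h$. With $y_{K+1}=y_1$, we get
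\[
y'_k\le p_k+\bar h+\delta\one\ll p_k-\delta\one\le y_{k+1}\qquad(1\le k\le K).
\]
Donations therefore join these trades into a chain $y_1\rightsquigarrow y'_K$ with $y'_K\ll y_1$. This contradicts the absence of arbitrage.
\end{proof}

\end{document}
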